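# Bounded Regret and a Phase Transition for Sequence-Level KL-Regularized Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2026) proved an $\Omega(\eta K\log T)$ regret lower bound for KL-regularized bandits with $K$ arms, horizon $T$ and regularization intensity $\eta^{-1}$. Their regret charges the KL penalty to each round's policy, conditionally on past rewards. We ask whether the bound survives when the penalty is charged to the law of the whole action sequence. This keeps the benchmark unchanged and can only reduce the regret.

Under unit Gaussian noise, the logarithm survives *if and only if* $\eta>1$. For $\eta\le1$, we construct a learner whose sequence-level regret is at most $3\eta K$ at *every* horizon, which is optimal up to a constant. For $\eta>1$, the minimax value is $(1+o(1))\frac{(K-1)(\eta-1)^2}{2\eta}\log T$. We also determine exactly which pairs of leading constants one learner can attain for the two regrets.

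## 1 Introduction

The KL-regularized objective $J(\pi)=\mathbb E_\pi r-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\rm ref})$ asks a learner to collect reward while behaving like a reference policy. Its curvature permits logarithmic regret (Zhao et al., 2025). For multi-armed bandits (MABs), Ji et al. (2026) proved an $\tilde O(\eta K\log^2T)$ upper bound and an $\Omega(\eta K\log(T/(\eta^2K)))$ lower bound, and concluded that growth in $T$ cannot be avoided.

Their lower bound adds up a cost of order $\eta K/t$ from each round. That cost is paid because the policy $\pi_t$ fluctuates with the reward noise. However, the actions are supposed to be random anyway, so these fluctuations need not be visible in them. The distinction matters when the penalty is meant to control outputs: how far the probability of an event about the outputs can move is already bounded by the divergence of the *action sequence* from the reference. This leads to the following question.

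> *Can the logarithmic lower bound be strengthened to charge only the divergence that is present in the actions?*

We call the resulting criterion the *sequence regret*, and answer the question for unit Gaussian noise, the model in which Ji et al. prove their lower bounds.

- **For $\eta\le1$ it cannot.** A learner that recycles reward noise as sampling randomness has sequence regret at most $3\eta K$, for all horizons and all reference policies.
- **For $\eta>1$ it can.** We prove a finite-time lower bound with the sharp leading constant, and a finite-time upper bound whose leading constant is larger only by $K/(K-1)$.
- **The two regrets conflict.** We find their exact trade-off. For $\eta<1$, bounded sequence regret costs a factor of exactly $1/(1-\eta^2)$ in the standard regret.

Table 1 compares the bounds.

| Source | Criterion | Bound |
|---|---|---|
| Ji et al. (2026) | standard | $\tilde O(\eta K\log^2T)$ and $\Omega\big(\eta K\log\frac{T}{\eta^2K}\big)$ |
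| This work, $\eta\le1$ | sequence | $\Theta(\eta K)$ for all $T\ge K$ |
| This work, $\eta>1$ | sequence | $(1+o(1))\frac{(K-1)(\eta-1)^2}{2\eta}\log T$ |
| This work, $\eta>0$ | both at once | exact region of leading constants |

*Table 1: Regret bounds for KL-regularized MABs. All lower bounds use the uniform reference policy.*

**Notation.** We write $\delta_a$ for the point mass at arm $a$, $h$ for differential entropy, $I$ for mutual information, and $x_+=\max\{x,0\}$. The KL divergence between two random variables is that between their laws.

## 2 Related Work

**Bandits with KL-Regularization.** Fast rates for regularized objectives were obtained by Tiapkin et al. (2023), Zhao et al. (2025) and Wu et al. (2025). The closest work is Ji et al. (2026), from which we take the idea of using one continuous prior for all rounds. Wang and Zhang (2026) note that its hard instances leave $[0,1]$ when $\eta$ is small, and prove an $\Omega(\min\{\eta K,\sqrt{KT}/\log K\})$ bound for all $\eta$.

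Pedramfar and Ravanbakhsh (2026) study weaker regrets, based on empirical frequencies or on averaging over the learner's random seed. These keep the reward noise fixed inside the divergence and do not concern the joint law of the actions. To our knowledge, the sequence regret and its threshold are new.

**Simulation and Concealment.** Dughmi et al. (2017) sample exactly from a Gibbs distribution with unknown means, using many queries per sample. Here each sample comes with one query, and the query is the sample itself. Our first algorithm borrows from sample amplification (Axelrod et al., 2024) the device of matching a sufficient statistic, and it uses the classical embedding into exponential clocks (Athreya and Karlin, 1968). Covert bandits (Chang and Bloch, 2023) imitate an idle system, whereas our learner imitates an unknown optimal policy. Hiding an informed drift inside noise goes back to Kyle (1985).

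**Response-Adaptive Designs.** Our second algorithm is a doubly adaptive biased coin (Eisele, 1994; Hu and Zhang, 2004) with reweighted frequencies. The allocation variance of such designs obeys a Cramér–Rao bound (Hu et al., 2006), and Zhang (2026) studies their first-order entropy. What we add is the tuning and the analysis of the law of the whole sequence. That analysis uses directed information (Massey, 1990) and an entropy balance of the kind used in filtering (Mitter and Newton, 2005).

## 3 Problem Setup

There are $K\ge2$ arms with unknown means $r\in[0,1]^K$, and a known reference policy $\pi^{\rm ref}$ with full support. In round $t$, a possibly randomized learner plays $a_t$ and observes $Y_t=r(a_t)+\xi_t$. The noise $\xi_t\sim\mathcal N(0,1)$ is independent of $a_t$ and the past. The maximizer of $J$ is $\pi^*\propto\pi^{\rm ref}e^{\eta r}$.

Let $\pi_t$ be the law of $a_t$ given $(a_{<t},Y_{<t})$. As a function of that history, it does not depend on $r$. The standard regret, taken in expectation throughout, is
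$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[J(\pi^*)-J(\pi_t)\big].$$
Let $P_T$ be the law of $(a_1,\dots,a_T)$ on the instance $r$. The **sequence regret** is
$$\mathrm{SeqRegret}(T)=TJ(\pi^*)-\Big(\mathbb E\sum_{t=1}^Tr(a_t)-\eta^{-1}\mathsf{KL}\big(P_T\,\|\,(\pi^{\rm ref})^{\otimes T}\big)\Big).$$
Finally, let $\nu_t$ be the law of $a_t$ given only $a_{<t}$, on the instance $r$.

**Lemma 3.1.** *For every learner and instance,*
$$\eta\,\mathrm{SeqRegret}(T)=\mathsf{KL}\big(P_T\|(\pi^*)^{\otimes T}\big)=\sum_{t=1}^T\mathbb E\,\mathsf{KL}(\nu_t\|\pi^*),$$
$$\eta\,\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\,\mathsf{KL}(\pi_t\|\pi^*)=\eta\,\mathrm{SeqRegret}(T)+\sum_{t=1}^TI(Y_{<t};a_t\mid a_{<t}).$$

*Proof.* The first equality in each line follows from $\log\pi^*=\log\pi^{\rm ref}+\eta r-\eta J(\pi^*)$. The others follow from the chain rule and from $\log(\pi_t/\pi^*)=\log(\nu_t/\pi^*)+\log(\pi_t/\nu_t)$. ∎

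Thus $0\le\mathrm{SeqRegret}\le\mathrm{Regret}$, and playing i.i.d. from $\pi^*$ is optimal for both. The gap is $\eta^{-1}$ times the directed information from rewards to actions.

## 4 Algorithms and Regret Analysis

### 4.1 Algorithm Description

Independent Poisson clocks with rates $\pi^{\rm ref}(a)e^{\eta r(a)}$ ring in an order that is i.i.d. from $\pi^*$. The first algorithm imitates these clocks. Put
$$s=\min\{\eta,1\},\quad d=(\eta-1)_+,\quad\rho=\sqrt{1-s^2},\quad m_j=j^2,\quad\bar m_j=m_1+\dots+m_j.$$

> **Algorithm 1 (Clocks).** Each arm $a$ has a clock on a common virtual time axis. In each round, play the arm whose clock rings next.
>
> The rings of arm $a$ come in consecutive blocks. Block $j$ lasts $L_j/\pi^{\rm ref}(a)$ and has $m_j$ rings: one at its end and $m_j-1$ at independent uniform positions. Each arm chooses its lengths as follows, using its own independent $G_j\sim\mathrm{Gamma}(m_j,1)$.
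>
> 1. Set $L_1=e^{-\eta}G_1$.
> 2. After the last reward of block $j-1$, let $\bar r_j$ be the average reward in that block.
> 3. Let $\tilde r_2=1$. For $j\ge3$, let $\tilde r_j$ be the average reward in blocks $1,\dots,j-2$, plus $d/(2\bar m_{j-2})$.
> 4. Set
> $$L_j=\frac{\Gamma(m_j+1)}{\Gamma(m_j+\rho)}\,G_j^{\rho}\,\exp\Big(-s\bar r_j-d\tilde r_j-\frac{s^2}{2m_{j-1}}\Big).$$

The second algorithm controls both regrets. Its parameter $g$ ranges over
$$\mathcal G=\{g\in[1,g_*]:g>\eta\},\qquad g_*=\tfrac12\big(1+\sqrt{1+4\eta^2}\big).$$
For $g\in\mathcal G$, put $V=g^2-\eta^2>0$ and $\beta=g/V-1\ge0$.

> **Algorithm 2 (Tracking).** Set $q_0=\pi^{\rm ref}$. For $t=0,1,\dots$:
>
> 1. Let $\hat r_t$ be the vector of empirical means clipped to $[-1,2]$, with value $0$ on unplayed arms. Let $\hat\pi_t\propto\pi^{\rm ref}e^{\eta\hat r_t}$.
> 2. Set $\pi_{t+1}=\hat\pi_t+\beta(\hat\pi_t-q_t)$ if this vector is at least $\hat\pi_t/2$ in every coordinate. Otherwise set $\pi_{t+1}=\hat\pi_t$.
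> 3. Play $a_{t+1}\sim\pi_{t+1}$ and set $q_{t+1}=q_t+\gamma_t(\delta_{a_{t+1}}-q_t)$, where $\gamma_t=g/(t+g)$.

Neither algorithm needs to know $T$.

### 4.2 Theoretical Guarantee

**Theorem 4.1.** *For all $K$, $T$, $\pi^{\rm ref}$ and $r$, Algorithm 1 satisfies*
$$\mathrm{SeqRegret}(T)\le\begin{cases}3\eta K,&\eta\le1,\\[2pt] \dfrac{K(\eta-1)^2}{2\eta}\log T+15\eta K,&\eta>1.\end{cases}$$

For $\eta\le1$, the actions therefore stay within divergence $3\eta^2K$ of i.i.d. draws from $\pi^*$ forever. Even an observer who knows $r$ cannot distinguish them from optimal play with vanishing error.

For $g\in\mathcal G$, define
$$B(g)=(g-1)^2,\qquad A(g)=B(g)+\frac{\eta^2}{g^2-\eta^2}=\eta^2+\beta^2V.$$

**Theorem 4.2.** *For every $g\in\mathcal G$, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le A(g)\frac{K-1}{2\eta}\log T+C,\qquad\mathrm{SeqRegret}(T)\le B(g)\frac{K-1}{2\eta}\log T+C,$$
*where $C$ depends on $(K,\eta,\pi^{\rm ref},g)$ but not on $r$ or $T$.*

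### 4.3 Proof Sketch of Theorems 4.1 and 4.2

**Recycling the Noise.** For an ideal clock, the logarithm of the length of an $m$-ring block is nearly Gaussian, with mean about $\log m-\eta r(a)$ and variance about $1/m$. Estimating $\eta r(a)$ from the previous block introduces variance about $\eta^2/m$. When $\eta\le1$, this fits within the variance that the clock should have anyway, and $G_j^\rho$ supplies the rest. Block $j$ then costs $O(\eta^2/j^2)$ in divergence, which is summable. When $\eta>1$, the excess $(\eta-1)r(a)$ is estimated from older data, at a logarithmic cost.

**Balancing Entropy.** For Algorithm 2, second moments give the standard regret. By Lemma 3.1, it remains to bound the directed information from *below*. Each reward adds entropy to the accumulated noise, whose total entropy grows only like $\frac K2\log T$. The surplus must have been revealed through the actions. Full proofs are in Appendix A.

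## 5 Lower Bounds

In this section $\pi^{\rm ref}$ is uniform, and learners may depend on $T$. Let $\mathfrak S(T)$ be the infimum over learners of $\sup_{r\in[0,1]^K}\mathrm{SeqRegret}(T)$.

**Theorem 5.1.** *If $\eta\le2$ and $T\ge K$, then $\mathfrak S(T)\ge\eta K/14400$.*

**Theorem 5.2.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $\eta>1$, $K\ge2$ and $T\ge1$,*
$$\mathfrak S(T)\ge(1-\epsilon)\frac{(K-1)(\eta-1)^2}{2\eta}\log\frac{T}{\eta^2K}-C_\epsilon\,\eta K.$$

For $\eta\ge2$ and $T/(\eta^2K)$ above a universal constant, this is the lower bound of Ji et al. (2026), now proved for a smaller quantity.

**Corollary 5.3 (Phase transition).** *There is a universal $C$ such that, whenever $T\ge C(K\max\{1,\eta^2\})^2$,*
$$\mathfrak S(T)=\Theta\Big(\eta K+\frac{K(\eta-1)_+^2}{\eta}\log T\Big)$$
*with universal implied constants. For $\eta\le1$ it suffices that $T\ge K$. For fixed $K$ and $\eta$,*
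$$\lim_{T\to\infty}\frac{\mathfrak S(T)}{\log T}=\frac{(K-1)(\eta-1)_+^2}{2\eta}.$$

Now fix $K$ and $\eta$. Call $(A,B)\in[0,\infty)^2$ *achievable* if some sequence of learners satisfies both
$$\sup_r\mathrm{Regret}(T)\le(A+o(1))\tfrac{K-1}{2\eta}\log T,\qquad\sup_r\mathrm{SeqRegret}(T)\le(B+o(1))\tfrac{K-1}{2\eta}\log T.$$

**Theorem 5.4 (Exact trade-off).** *A pair $(A,B)$ is achievable if and only if $A\ge A(g)$ and $B\ge B(g)$ for some $g\in\mathcal G$.*

**Remark 5.5.** The ends of this curve have three consequences.

- The best standard constant is $A(g_*)=\eta^2$, as classical parametric theory predicts. Every learner attaining it has logarithmic sequence regret, however small $\eta$ is.
- For $\eta<1$, the best standard constant compatible with bounded sequence regret is $A(1)=\eta^2/(1-\eta^2)$.
- For $\eta\ge1$, the optimal sequence constant $(\eta-1)^2$ is incompatible with $O(\log T)$ standard regret.

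## 6 Proof Overview of Hardness Results

**Failure of the Round-by-Round Argument.** Ji et al. (2026) treat $\pi_t$ as an estimator of $\pi^*$. The sequence regret involves $\nu_t$, which depends on the true $r$ and is not an estimator. Theorem 4.1 shows that $\nu_t$ can be closer to $\pi^*$ than any estimator can be.

**An Observer of the Actions.** From $t$ genuine samples of $\pi^*$, one can estimate $\pi^*$ with $\chi^2$-error $(K-1)/t$. From $t$ rewards, no estimator does better than about $\eta^2(K-1)/t$. For $\eta>1$, actions that looked ideal would therefore reveal more about $r$ than the learner knows.

To quantify this, we let an observer average the actions with step size $g/t$. Its error can be large only if it is correlated with the bias of the next action, and such correlation costs divergence. The choice $g=\eta$ gives the sharp constant in Theorem 5.2.

**Tracing the Trade-off.** The same correlation also bounds the standard regret from below. For each $g$, a weighted sum of the two bounds eliminates the observer and gives a supporting line through $(A(g),B(g))$. Full proofs are in Appendix B.

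## 7 Conclusion and Future Work

The logarithmic lower bound for KL-regularized MABs extends to the law of the actions exactly when $\eta>1$. For $\eta\le1$, all growth in $T$ can be confined to the dependence between rewards and actions.

Our results assume Gaussian noise of known variance, and the additive constant in Theorem 4.2 is not optimized. Unknown noise laws, contexts, and a finite-time form of Theorem 5.4 remain open.

## Appendix A: Missing Proofs in Section 4

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $m\ge2$, $m'\ge1$, and $Z=\log G$ with $G\sim\mathrm{Gamma}(m,1)$. Let $W\sim\mathcal N(0,1/m')$ be independent of $Z$. Put $X=\rho Z+sW+c$, where $c$ is chosen so that $\mathbb Ee^X=m$. Then for every $u\in\mathbb R$,*
$$\mathsf{KL}(X+u\|Z)\le\frac{s^2}2\Big[\frac m{m'}-\frac m{m+1}+\log\frac{m'}{m-1}\Big]+m(e^u-1-u).$$

*Proof.* The density of $Z$ is $\exp(mz-e^z)/\Gamma(m)$. Hence
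$$\mathsf{KL}(X'\|Z)=-h(X')+\mathbb Ee^{X'}-m\mathbb EX'+\log\Gamma(m)$$
for both $X'=X+u$ and $X'=Z$. Subtracting the two identities gives
$$\mathsf{KL}(X+u\|Z)=h(Z)-h(X)+m(\mathbb EZ-\mathbb EX)+m(e^u-1-u).$$

Let $\Lambda(x)=\log\mathbb Ee^{x(Z-\mathbb EZ)}$. Then $\Lambda'(0)=0$, and for $x\in[0,1]$,
$$\Lambda''(x)=\sum_{k\ge0}(m+x+k)^{-2}\in\Big[\frac1{m+1},\frac1{m-1}\Big].$$
Since $\mathbb Ee^X=\mathbb Ee^Z$ and $1-\rho^2=s^2$,
$$\mathbb EZ-\mathbb EX=\Lambda(\rho)-\Lambda(1)+\frac{s^2}{2m'}\le\frac{s^2}2\Big(\frac1{m'}-\frac1{m+1}\Big).$$
Finally, $\mathrm{Var}(Z)\le1/(m-1)$. Lemma C.2 and the maximum-entropy property of the Gaussian give
$$h(Z)-h(X)\le s^2\big(h(Z)-h(W)\big)\le\frac{s^2}2\log\frac{m'}{m-1}.\qquad∎$$

**Step 1: reduction to one arm.** Draw each arm's sequence of rewards in advance. Then all block lengths are defined, and they are independent across arms. Let $j_T$ be the least index with $\bar m_{j_T}\ge T$. The first $T$ actions are determined by the first $j_T$ lengths of each arm and the independent uniform positions.

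If the lengths were $L_j^*=e^{-\eta r(a)}G_j$, the clocks would be independent Poisson processes with rates $\pi^{\rm ref}(a)e^{\eta r(a)}$. The actions would then be i.i.d. from $\pi^*$. By data processing and Lemma 3.1,
$$\eta\,\mathrm{SeqRegret}(T)\le\sum_aD_a,\qquad D_a=\mathsf{KL}\big((L_j)_{j\le j_T}\,\|\,(L^*_j)_{j\le j_T}\big),$$
where the lengths in $D_a$ are those of arm $a$.

**Step 2: one block.** Block 1 contributes $e^u-1-u$ with $u=\eta(r(a)-1)\in[-\eta,0]$. This is at most $\eta^2/2$.

For $j\ge2$, since $s+d=\eta$, we can write
$$\log L_j+\eta r(a)=X_j+u_j,\qquad u_j=d\,(r(a)-\tilde r_j).$$
Here $X_j$ is as in Lemma A.1, with $m=m_j$, $m'=m_{j-1}$ and $W=r(a)-\bar r_j$.

The variable $X_j$ depends only on $G_j$ and the rewards of block $j-1$. It is therefore independent of $(L_1,\dots,L_{j-1},u_j)$. By the chain rule and convexity of KL, block $j$ contributes at most the expectation of the bound in Lemma A.1 at $u=u_j$.

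**Step 3: summation.** The bracket in Lemma A.1 equals
$$\Big(\frac m{m'}-1-\log\frac m{m'}\Big)+\frac1{m+1}+\log\frac m{m-1}\le\frac2{(j-1)^2}+\frac1{j^2}+\log\frac{j^2}{j^2-1}.$$
Its sum over $j\ge2$ is at most $3\zeta(2)-1+\log2<5$.

Since $u_2\in[-d,0]$, we have $m_2(e^{u_2}-1-u_2)\le2d^2$. For $j\ge3$, $u_j\sim\mathcal N(-v/2,v)$ with $v=d^2/\bar m_{j-2}$, so $\mathbb E[e^{u_j}-1-u_j]=v/2$. Moreover,
$$\sum_{i=1}^{j_T-2}\frac{m_{i+2}}{\bar m_i}\le\sum_{i=1}^{j_T-2}\Big(\frac3i+\frac{12}{i^2}\Big)\le\log T+24,$$
because $i^3\le3\bar m_i<3T$ throughout the sum. Altogether,
$$D_a\le\tfrac12\eta^2+\tfrac52s^2+14d^2+\tfrac12d^2\log T.$$
This equals $3\eta^2$ when $\eta\le1$, and is always at most $15\eta^2+\frac12d^2\log T$. ∎

### A.2 Proof of Theorem 4.2

Put $n=K-1$ and $\lambda=g(1+\beta)=g^2/V>1$. In this proof, $\langle x,y\rangle=\sum_ax(a)y(a)/\pi^*(a)$, with norm $\|\cdot\|$. We write $O_*(t^{-\sigma})$ for a random quantity whose $L^k$ norm is $O(t^{-\sigma})$ for every finite $k$. All constants are uniform in $r$.

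Let $N_t$ be the vector of pull counts, and define
$$S_t=\sum_{i\le t}\xi_i\delta_{a_i},\quad\Sigma_t=\sum_aS_t(a),\quad M_t=S_t-\Sigma_t\pi^*,\quad x_t=\frac{\eta M_t}t,\quad e_t=q_t-\pi^*.$$

**Step 1: linearization.** Every coordinate of $\pi_t$ is at least $p_0=\frac12e^{-3\eta}\min_a\pi^{\rm ref}(a)$. By Azuma's inequality, $\min_aN_t(a)\ge p_0t/2$ except with exponentially small probability. By Burkholder's inequality, $S_t=O_*(t^{1/2})$. Hence $\hat r_t-r$ and $\hat\pi_t-\pi^*$ are $O_*(t^{-1/2})$.

The increment $e_{t+1}-e_t$ has size $O(\gamma_t)$. Its conditional mean is $\gamma_t(1+\beta_t)(\hat\pi_t-\pi^*-e_t)$, where $\beta_t\in\{0,\beta\}$. For an integer $k\ge1$, Taylor's theorem and then Young's inequality give
$$\begin{aligned}\mathbb E\|e_{t+1}\|^{2k}&\le(1-2k\gamma_t)\mathbb E\|e_t\|^{2k}+C_k\mathbb E\big[\gamma_t\|e_t\|^{2k-1}\|\hat\pi_t-\pi^*\|+\gamma_t^2\|e_t\|^{2k-2}+\gamma_t^{2k}\big]\\&\le(1-\tfrac32k\gamma_t)\,\mathbb E\|e_t\|^{2k}+O(t^{-k-1}).\end{aligned}$$
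Since $g\ge1$, Lemma C.3 yields $e_t=O_*(t^{-1/2})$.

By Markov's inequality, the clipping and the fallback in Algorithm 2 are thus active with probability $O(t^{-k})$ for every $k$. Also $\pi_{t+1}-\pi^*=O_*(t^{-1/2})$, so $N_t=t\pi^*+O_*(t^{1/2})$. It follows that
$$\hat r_t(a)-r(a)=\frac{S_t(a)}{t\pi^*(a)}+O_*(1/t).$$
The map $r\mapsto\pi^*$ has Jacobian $\eta(\mathrm{diag}(\pi^*)-\pi^*\pi^{*\top})$. Therefore $\hat\pi_t-\pi^*=x_t+O_*(1/t)$, and
$$\pi_{t+1}-\pi^*=(1+\beta)x_t-\beta e_t+O_*(1/t),\tag{A.1}$$
$$e_{t+1}=e_t+\frac\lambda t(x_t-e_t)+\frac gt(\delta_{a_{t+1}}-\pi_{t+1})+O_*(t^{-2}).\tag{A.2}$$

**Step 2: the standard regret.** We have $\|\delta_a-\pi^*\|^2=1/\pi^*(a)-1$. Thus $\mathbb E\|\delta_{a_{t+1}}-\pi^*\|^2$ and $\mathbb E\|\delta_{a_{t+1}}-\pi_{t+1}\|^2$ both equal $n+O(t^{-1/2})$. In particular, the martingale $M_t$ satisfies $\mathbb E\|M_t\|^2=nt+O(t^{1/2})$.

Let $y_t=\mathbb E\langle M_t,e_t\rangle$ and $z_t=\mathbb E\|e_t\|^2$. Since $\xi_{t+1}$ is independent of $(a_{t+1},e_{t+1})$, we have $y_{t+1}=\mathbb E\langle M_t,e_{t+1}\rangle$. Then (A.2) gives
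$$y_{t+1}=y_t+\frac\lambda t(\eta n-y_t)+O(t^{-3/2}),$$
so $y_t=\eta n+O(t^{-1/2})$ by Lemma C.3. Using this in (A.2) again,
$$z_{t+1}=z_t+\frac{2\lambda}t\Big(\frac{\eta^2n}t-z_t\Big)+\frac{g^2n}{t^2}+O(t^{-5/2}).$$
Because $\lambda V=g^2$, the sequence $g^2n/t$ satisfies the same recursion. Apply Lemma C.3 to the absolute difference, noting that $2\lambda>3/2$. Up to errors $O(t^{-3/2})$, we obtain
$$\mathbb E\|x_t\|^2=\mathbb E\langle x_t,e_t\rangle=\frac{\eta^2n}t,\qquad\mathbb E\|e_t\|^2=\frac{g^2n}t.\tag{A.3}$$
A second-order expansion of KL, together with (A.1) and (A.3), gives
$$\mathbb E\,\mathsf{KL}(\pi_{t+1}\|\pi^*)=\frac{n(\eta^2+\beta^2V)}{2t}+O(t^{-3/2}).$$
Summing over $t$ proves the first bound.

**Step 3: entropy balance.** Let $\tilde S_0\sim\mathcal N(0,I_K)$ be independent of everything else, and put $\tilde S_t=\tilde S_0+S_t$. This makes all entropies below finite. Since $h(\tilde S_t\mid a_{\le t},\xi_t)=h(\tilde S_{t-1}\mid a_{\le t})$,
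$$h(\tilde S_t\mid a_{\le t})-h(\tilde S_{t-1}\mid a_{<t})=I(\xi_t;\tilde S_t\mid a_{\le t})-I(\tilde S_{t-1};a_t\mid a_{<t}).$$
Each coordinate of $\tilde S_T$ has variance at most $1+T$, so the left sides sum to at most $\frac K2\log(1+T)$. By data processing, the last mutual information is at most $I(Y_{<t};a_t\mid a_{<t})$. Hence
$$\sum_{t\le T}I(Y_{<t};a_t\mid a_{<t})\ge\sum_{t\le T}I(\xi_t;\tilde S_t\mid a_{\le t})-\frac K2\log(1+T).\tag{A.4}$$

**Step 4: the entropy added by one reward.** Define $\tilde\Sigma$ and $\tilde M$ from $\tilde S$ in the same way as $\Sigma$ and $M$ from $S$. Writing $a=a_{t+1}$, set
$$F=\frac{\tilde\Sigma_{t+1}}t+\frac\lambda{\pi^*(a)}\Big(\frac{\tilde M_{t+1}(a)}t-\frac\eta{g^2}e_t(a)\Big).$$
For fixed $r$, this is a function of $(\tilde S_{t+1},a_{\le t+1})$. If $\xi'$ is an independent standard Gaussian, then $\mathbb Ee^{\xi'F-F^2/2}=1$. Since $\xi_{t+1}$ is independent of $a_{\le t+1}$, Lemma C.1 gives
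$$I(\xi_{t+1};\tilde S_{t+1}\mid a_{\le t+1})\ge\mathbb E[\xi_{t+1}F]-\tfrac12\mathbb EF^2.$$

The variable $F$ is affine in $\xi_{t+1}$, with slope $(1+\lambda\|\delta_a-\pi^*\|^2)/t$. Thus $\mathbb E[\xi_{t+1}F]=(1+\lambda n)/t+O(t^{-3/2})$.

Next put $v_t=x_t-\eta^2g^{-2}e_t$, so that
$$F=\frac{\Sigma_t}t+\frac{\lambda\,v_t(a)}{\eta\,\pi^*(a)}+O_*(1/t).$$
In computing $\mathbb EF^2$, dropping the remainder and replacing the conditional law $\pi_{t+1}$ of $a$ by $\pi^*$ costs $O(t^{-3/2})$. The cross term then vanishes, because $\sum_av_t(a)=0$. By (A.3), $\mathbb E\|v_t\|^2=\eta^2n/(\lambda t)+O(t^{-3/2})$. Therefore $\mathbb EF^2=(1+\lambda n)/t+O(t^{-3/2})$.

The right side of (A.4) is consequently at least
$$\frac{1+\lambda n-K}2\log T-O(1)=\frac{n\eta^2}{2V}\log T-O(1).$$
Lemma 3.1 and the identity $A(g)-\eta^2/V=B(g)$ give the second bound. ∎

## Appendix B: Missing Proofs in Section 5

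### B.1 Proof of Theorem 5.1

Let $r(a)=(1+\mu_a)/2$ with independent uniform signs $\mu_a$. Fix $t\le\lceil K/2\rceil$, and let $U$ be the set of arms not played before round $t$. Then $|U|\ge K/2$. Put $f(a)=-\frac\eta{60}\mu_a\mathbf 1\{a\in U\}$. Lemma C.1 and Hoeffding's lemma give
$$\mathbb E\,\mathsf{KL}(\nu_t\|\pi^*)\ge\mathbb Ef(a_t)+\frac\eta{60}\,\mathbb E\sum_{a\in U}\mu_a\pi^*(a)-\frac12\Big(\frac\eta{60}\Big)^2.$$

For $a\in U$, the sign $\mu_a$ is uniform given the history, $a_t$ and the other signs. Hence $\mathbb Ef(a_t)=0$. With $Z=\sum_{b\ne a}e^{\eta r(b)}\ge1$, the conditional mean of $\mu_a\pi^*(a)$ is
$$\frac{Z(e^\eta-1)}{2(1+Z)(e^\eta+Z)}\ge\frac\eta{4e^2K}\ge\frac\eta{30K}.$$
Each of these $\lceil K/2\rceil$ rounds therefore contributes at least $\eta^2/7200$. Lemma 3.1 completes the proof. ∎

### B.2 The Observer Inequalities

Put $n=K-1$ and let $p$ be the uniform distribution. From now on, $\langle x,y\rangle=K\sum_ax(a)y(a)$, so $\|\delta_a-p\|^2=n$ for every $a$.

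Fix $0<\alpha\le\min\{1/10,\eta/2\}$. Draw $r(a)=\frac12+\alpha U_a/\eta$, where the $U_a$ are independent with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This density has Fisher information $10$. Expectations now include the prior. Let $R$ and $D$ be the prior averages of $\eta\,\mathrm{Regret}(T)$ and $\eta\,\mathrm{SeqRegret}(T)$.

The policy $\pi^*$ always lies in the convex set $\mathcal Q$ of distributions whose coordinates are all in $[e^{-2\alpha}/K,e^{2\alpha}/K]$. Any $q,q'\in\mathcal Q$ satisfy
$$K\max_a|q(a)-q'(a)|\le5\alpha,\qquad\|q-q'\|\le5\alpha.\tag{B.1}$$
Set $t_0=\lceil10K\eta^2/\alpha^3\rceil$. The next lemma is a van Trees inequality (see Gill and Levit, 1995).

**Lemma B.1.** *For $t\ge t_0$, every bounded $\mathbb R^K$-valued function $y$ of $(a_{\le t},Y_{\le t})$ satisfies*
$$\mathbb E\|y-\pi^*\|^2\ge(1-9\alpha)\eta^2n/t.$$

*Proof.* Let $Z_b$ be the derivative in $r(b)$ of the joint log-density of $r$ and the history. It equals $\sum_{i\le t}\xi_i\mathbf 1\{a_i=b\}$ plus the prior score. The $Z_b$ are centered and uncorrelated, and
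$$\sum_b\mathbb EZ_b^2=t+10K\eta^2/\alpha^2\le(1+\alpha)t.$$
Thus $X=\sum_bZ_b(\delta_b-p)$ has $\mathbb E\|X\|^2\le(1+\alpha)nt$.

Integration by parts gives $\mathbb E[(y(a)-\pi^*(a))Z_b]=\mathbb E\,\partial_b\pi^*(a)$. Since $\sum_a\partial_b\pi^*(a)=0$,
$$\mathbb E\langle y-\pi^*,X\rangle=\eta K\sum_b\mathbb E\big[\pi^*(b)(1-\pi^*(b))\big]\ge e^{-4\alpha}\eta n.$$
The claim follows by Cauchy–Schwarz. ∎

For $g\ge1$, define the observer by $q_{t_0}=p$ and
$$q_{t+1}=\mathrm{Proj}_{\mathcal Q}\Big(q_t+\frac gt(\delta_{a_{t+1}}-q_t)\Big).$$
Let $e_t=q_t-\pi^*$. With sums over $t_0\le t<T$, set
$$H=\sum_t\frac1t,\qquad\mathcal E=\sum_t\mathbb E\|e_t\|^2,\qquad\mathcal C=\sum_t\mathbb E\langle e_t,\delta_{a_{t+1}}-\pi^*\rangle.$$
The error $e_t$ is a function of $(r,a_{\le t})$. Hence $\delta_{a_{t+1}}$ may be replaced in $\mathcal C$ by either $\nu_{t+1}$ or $\pi_{t+1}$.

**Lemma B.2.** *For every learner, every $c\in[0,1]$ and every $\beta\ge0$, with $\kappa=(2+5\beta)\alpha$,*
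$$(2g-1)\mathcal E\le2g\,\mathcal C+(1+13\alpha)g^2nH+25\alpha^2t_0,\tag{B.2}$$
$$2e^{7\alpha}D\ge2c\,\mathcal C-c^2\mathcal E,\tag{B.3}$$
$$2e^\kappa R\ge(1-9\alpha)(1+\beta)^2\eta^2nH-2\beta\,\mathcal C-\beta^2\mathcal E.\tag{B.4}$$

*Proof of (B.2).* Projection does not increase the distance to $\pi^*$. Also $\|\delta_a-q_t\|^2\le(\sqrt n+5\alpha)^2\le(1+13\alpha)n$. Expanding the square and multiplying by $t$ gives
$$(2g-1)\|e_t\|^2\le(t-1)\|e_t\|^2-t\|e_{t+1}\|^2+2g\langle e_t,\delta_{a_{t+1}}-\pi^*\rangle+\frac{(1+13\alpha)g^2n}t.$$
Sum over $t$, take expectations, and bound $\|e_{t_0}\|$ by (B.1).

*Proof of (B.3).* Let $f=e^{-7\alpha}cKe_t$. By (B.1), $|f|\le5\alpha$, so $e^f\le1+f+e^{5\alpha}f^2/2$. Since $\pi^*\le e^{2\alpha}p$,
$$\log\mathbb E_{\pi^*}e^f\le\mathbb E_{\pi^*}f+\tfrac12e^{7\alpha}\mathbb E_pf^2.$$
Lemma C.1 then gives
$$2e^{7\alpha}\mathsf{KL}(\nu_{t+1}\|\pi^*)\ge2c\langle e_t,\nu_{t+1}-\pi^*\rangle-c^2\|e_t\|^2.$$
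Take expectations and sum.

*Proof of (B.4).* Let $\bar\pi$ be $\pi_{t+1}$ clipped coordinatewise to $[e^{-\kappa}/K,e^\kappa/K]$. Write
$$\mathsf{KL}(\pi_{t+1}\|\pi^*)=\sum_a\phi_a(\pi_{t+1}(a)),\qquad\phi_a(x)=x\log\frac{x}{\pi^*(a)}-x+\pi^*(a).$$
The clipping interval contains $\pi^*(a)$, and $\phi_a''\ge Ke^{-\kappa}$ on it. The derivative $\phi_a'$ is at most $-5\beta\alpha$ at the left endpoint and at least $5\beta\alpha$ at the right endpoint. By convexity and (B.1),
$$\begin{aligned}2e^\kappa\mathsf{KL}(\pi_{t+1}\|\pi^*)&\ge\|\bar\pi-\pi^*\|^2+10\beta\alpha\sum_a|\pi_{t+1}(a)-\bar\pi(a)|\\&\ge\|\bar\pi-\pi^*\|^2+2\beta\langle e_t,\bar\pi-\pi_{t+1}\rangle\\&=(1+\beta)^2\|y-\pi^*\|^2-2\beta\langle e_t,\pi_{t+1}-\pi^*\rangle-\beta^2\|e_t\|^2,\end{aligned}$$
where $y=(\bar\pi+\beta q_t)/(1+\beta)$. Apply Lemma B.1 to $y$ and sum. ∎

### B.3 Proof of Theorem 5.2

Take $g=\eta$, $c=1-1/\eta$ and $\alpha=\epsilon c/30$. Substitute (B.2) into (B.3), using $(2g-1)/g-c=1$:
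$$2e^{7\alpha}D\ge c\,\mathcal E-(1+13\alpha)c\eta nH-25c\alpha^2t_0/\eta.$$
Lemma B.1 applied to $q_t$ gives $\mathcal E\ge(1-9\alpha)\eta^2nH$. Since $t_0\le11K\eta^2/\alpha^3$,
$$2e^{7\alpha}D\ge(\eta-1)(\eta-1-22\alpha\eta)nH-275cK\eta/\alpha.$$
By the choice of $\alpha$,
$$D\ge\frac{1-\epsilon}2(\eta-1)^2nH-\frac{4125K\eta}\epsilon.$$
Finally, including the case of empty sums,
$$H\ge\log\frac T{t_0}\ge\log\frac T{\eta^2K}-\log\frac{11\cdot30^3}{\epsilon^3}-3\log\frac1c.$$
The last term is absorbed into $C_\epsilon$, because $(\eta-1)^2\log(1/c)=\eta^2c^2\log(1/c)\le\eta^2$. The worst-case sequence regret is at least $D/\eta$, which proves the theorem. ∎

### B.4 Proof of Corollary 5.3

Theorem 4.1 gives the finite-time upper bound. For $\eta\le1$, Theorem 5.1 matches it.

For $\eta>1$, the condition on $T$ gives $\log(T/(\eta^2K))\ge\frac12\log T$. Use Theorem 5.2 with $\epsilon=1/2$. If $\eta\le2$, a fixed convex combination with Theorem 5.1 removes the negative term and leaves a positive multiple of $\eta K$. If $\eta>2$, the leading term is at least $\eta K\log T/64$, which is more than twice the negative term once $C$ is large.

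For the limit, only $\eta>1$ remains. Let $T\to\infty$ in Theorems 5.2 and 4.2, and then let $\epsilon\downarrow0$ and $g\downarrow\eta$. ∎

### B.5 Proof of Theorem 5.4

Sufficiency is Theorem 4.2. For necessity, let $(A,B)$ be achievable.

**Step 1: supporting lines.** Fix $g\in\mathcal G$ with $g>1$. Take $V$ and $\beta$ as in Section 4.1, and put
$$c=1-1/g,\qquad w_1=g-1,\qquad w_2=\beta(2g-1+g\beta),\qquad\mu=c\beta(c+\beta)\ge0.$$
Direct expansion gives
$$w_2c-w_1\beta=g\mu,\qquad w_2c^2+w_1\beta^2=(2g-1)\mu.$$
Add $w_1$ times (B.4) to $w_2$ times (B.3). The observer terms combine into $\mu(2g\,\mathcal C-(2g-1)\mathcal E)$, so (B.2) yields
$$2w_1e^\kappa R+2w_2e^{7\alpha}D\ge\big[(1-9\alpha)w_1(1+\beta)^2\eta^2-(1+13\alpha)\mu g^2\big]nH-25\mu\alpha^2t_0.$$
Divide by $n\log T$, let $T\to\infty$, and then let $\alpha\to0$. This gives $w_1A+w_2B\ge w_1(1+\beta)^2\eta^2-\mu g^2$. A second expansion shows that
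$$w_1(1+\beta)^2\eta^2-\mu g^2-w_1A(g)-w_2B(g)=2w_1\beta\big[g-(1+\beta)V\big]=0.$$
Therefore
$$w_1\big(A-A(g)\big)+w_2\big(B-B(g)\big)\ge0,\qquad w_1>0,\quad w_2\ge0.\tag{B.5}$$

**Step 2: the region.** Let $g_-=\max\{1,\eta\}$ and $g_B=1+\sqrt B$.

- If $g_B\ge g_*$, then $B\ge B(g_*)$. At $g_*$ we have $\beta=w_2=0$, so (B.5) gives $A\ge A(g_*)$.
- If $g_-<g_B<g_*$, then $B=B(g_B)$, and (B.5) gives $A\ge A(g_B)$.
- If $g_B\le g_-$, then (B.5) gives $A\ge A(g)$ for every $g\in(g_-,g_*]$. Let $g\downarrow g_-$. For $\eta<1$, we obtain $A\ge A(1)$ and $B=0=B(1)$. For $\eta\ge1$, we have $A(g)\to\infty$, so this case cannot occur. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1 (Donsker–Varadhan).** *For probability measures $P,Q$ and any $P$-integrable $f$,*
$$\mathsf{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f.$$

**Lemma C.2 (Lieb's form of the entropy power inequality; see Dembo et al., 1991).** *Let $Z,W$ be independent real random variables with finite variances and finite differential entropies. If $\rho,s\ge0$ and $\rho^2+s^2=1$, then*
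$$h(\rho Z+sW)\ge\rho^2h(Z)+s^2h(W).$$

**Lemma C.3 (Chung, 1954).** *Let $x_t\ge0$ and $\lambda>\sigma>0$. If $x_{t+1}\le(1-\lambda/t)x_t+Ct^{-\sigma-1}$ for all $t\ge t_1$, then $x_t=O(t^{-\sigma})$. The implied constant depends only on $\lambda,\sigma,C,t_1$ and an upper bound on $x_{t_1}$.*
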